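\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\minus}{\smallsetminus}
\newcommand{\up}[1]{#1{\uparrow}}
\newcommand{\down}[1]{#1{\downarrow}}
\newcommand{\half}[1]{\mathfrak{h}(#1)}
\newcommand{\proj}[1]{\mathtt{proj}_{#1}}
\newcommand{\coh}[1]{\mathtt{coh}(#1)}
\newcommand{\dual}[1]{\mathtt{Dual}(#1)}
\newcommand{\cube}[1]{\mathtt{Cube}(#1)}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\defstop}{\hfill$\square$}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Short Proof of the Projection Formula for Universal Memory Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning in the memory architecture of Guralnik and Koditschek rests on a formula for the closest point projection of one non-empty convex set to another in the dual graph of a finite weak poc set. We prove this formula, in its original generality, from the definitions. The proof has two ingredients:
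(1) projecting a vertex to a convex set amounts to overwriting some of its coordinates, and
(2) overwriting is associative.
It uses no medians, no separation or gate theorems, and no distinction between intersecting and disjoint sets.

The quadratic bound on the cost of computing a projection follows. We also show that the authors' extension of the formula to incoherent targets is false as stated, and give a correct version with the same bound.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
An agent with many binary sensors cannot afford to list the states it might perceive. In the architecture of \cite{GK15} it stores only the implications among its sensors, in the form of a {\it weak poc set} $P$. The states compatible with these implications are the vertices of a graph $\dual{P}$, which may be exponentially large. The agent's knowledge of its current state and its target are both convex sets in this graph, and it plans by projecting the first to the second.

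The theorem that makes this feasible says that the projection can be read off from $P$. Writing $\half{S}$ for the set of states in which all sensors of $S$ are on, one has
\begin{equation}\label{eqn:intro}
	\proj{\half{T}}\half{S}
	=\half{(\up{S}\cup\up{T})\minus\down{T^\ast}}
\end{equation}
whenever $P$ is finite and $\half{S},\half{T}$ are non-empty. This is the result of \cite[Appendix B, ``Projecting a Convex Set to a Convex Set'']{GK15}. We regard it as the main theorem of that paper: it is the new result on which the planner is built, whereas the universality and homotopy statements there are recalled from \cite{GK12}.

\subsection{Contribution}
For an arbitrary finite weak poc set we obtain the following.
\begin{itemize}
	\item[{\bf (i)}] {\bf An Elementary Proof. } Formula \eqref{eqn:intro} follows from the associative law for one operation on subsets of $P$ (theorem \ref{thm:main}). The existence and uniqueness of closest points and the description of the graph metric are proved along the way, using the same operation. No outside result is invoked.
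	\item[{\bf (ii)}] {\bf Arbitrary Targets. } A corollary in \cite{GK15} extends \eqref{eqn:intro} to self-contradictory targets $T$. That extension already fails on a path with three vertices (\ref{example:counter}). Corollary \ref{cor:planning} gives a formula valid for every coherent $S$ and every $T$, computable in time $O(|P|^2)$.
\end{itemize}
We do not revisit the homotopy type theorem of \cite{GK12} or the statistical claims of \cite{GK15} about learning.

\subsection{Overview and Related Literature}

\subsubsection{Relation to Median Geometry}
The proof in \cite{GK15} relies on Roller's convexity theory of median algebras \cite{Roller}, as does the later treatment in \cite[Proposition 2.41, Appendix C]{GK18}. Mutual projections of gated sets were studied by Dress and Scharlau \cite{DS}. Concise accounts in the median setting are \cite[Lemma 2.2]{Fioravanti} and \cite[Proposition 2.20]{CPTT}. Both show that projecting to $L$ and then to $K$ is the same as projecting to $\proj{K}L$, which is the geometric form of the associative law used below.

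\subsubsection{Composition of Sign Vectors}
Our operation is the composition of sign vectors from oriented matroid theory \cite{OM}. Margolis, Saliola and Steinberg \cite{MSS} and, independently, Bandelt, Chepoi and Knauer \cite{BCK} showed that the cubes of a finite CAT(0) cube complex form a semigroup under composition. Closest to the present work are the results of Chepoi, Knauer and Philibert \cite{CKP1,CKP2}, who describe projections between faces of a complex of oriented matroids by composition; for the projection of a point see \cite[Lemma 3]{CKP2}. In $\dual{P}$ those faces are the cubes. Here composition is applied to all non-empty convex sets.

\subsubsection{Overwriting a Solution}
A solution of a 2-SAT instance remains a solution when it is overwritten by a conflict-free partial assignment closed under implication. This principle underlies the algorithm of \cite{EIS} and the autarkies of \cite{MS}, and a geometric version appears in the lifting decompositions of \cite{CFI}. Lemma \ref{lemma:composition}(1) is a form of it. Lemma \ref{lemma:metric} is the standard flipping argument going back to Sageev \cite{Sageev}, and the formula in corollary \ref{cor:point} appears in \cite{GK15}. Our contribution is the observation that these elementary facts, together with associativity, suffice for the whole theorem.

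\subsection{Organization of the Paper}
Section \ref{section:composition} contains the definitions and the entire proof of {\bf (i)}. Section \ref{section:control} treats {\bf (ii)}, and section \ref{section:discussion} compares the proof with earlier ones. The appendices, which are not used in section \ref{section:composition}, give direct proofs of some known supporting facts about the architecture. Table \ref{table:symbols} collects the notation.

\begin{table}[!t]
\caption{Table of Mathematical Symbols}\label{table:symbols}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|c}
\hline
 & Topic/Notation & Ref.\\
\hline\hline
$P$ & A finite weak poc set & Def.~\ref{defn:poc}\\
$\up{S},\,\down{S}$ & Upward and downward closures & Sec.~\ref{subsection:model}\\
$P^\circ$ & Vertex set of $\dual{P}$ & Def.~\ref{defn:dual}\\
$\Delta$ & Hamming distance & Def.~\ref{defn:dual}\\
$\half{S}$ & Vertices containing $S$ & Def.~\ref{defn:dual}\\
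$A\circ B$ & $B$ overwritten by $A$ & Def.~\ref{defn:composition}\\
$\coh{T}$ & Coherent projection of $T$ & Eqn.~\eqref{eqn:coh}\\
\hline
\end{tabular}
\end{table}

\section{Composition: From Selections to the Projection Formula}\label{section:composition}

\subsection{The Model Space}\label{subsection:model}
We first recall the setting of \cite{GK15}.

\begin{defn}[Weak Poc Set]\label{defn:poc}
A {\it weak poc set} is a partially ordered set $P$ with a least element $\zero$ and an order-reversing involution $a\mapsto a^\ast$ without fixed points. We call the sets $\{a,a^\ast\}$ the {\it pairs} of $P$.\defstop
\end{defn}

Throughout, $P$ is a finite weak poc set. For $S\subseteq P$ we put $S^\ast=\{a^\ast: a\in S\}$, and write $\up{S}$ and $\down{S}$ for the upward and downward closures of $S$. Since the involution reverses order, $\down{S^\ast}=(\up{S})^\ast$.

\begin{defn}[Dual Graph]\label{defn:dual}
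A set $S\subseteq P$ is a {\it selection} if it contains at most one element of each pair, and a {\it complete} selection if it contains exactly one. It is {\it coherent} if there are no $a,b\in S$ with $a\leq b^\ast$. The coherent complete selections are called {\it vertices}, and form the set $P^\circ$.

For $u,v\in P^\circ$ let $\Delta(u,v)=|u\minus v|$, the number of pairs on which $u$ and $v$ differ. The graph $\dual{P}$ joins $u$ to $v$ when $\Delta(u,v)=1$. Finally, $\half{S}=\{u\in P^\circ: S\subseteq u\}$.\defstop
\end{defn}

Call an upward closed selection, possibly empty, a {\it filter}. The set $\up{S}$ contains both $c$ and $c^\ast$ exactly when $a\leq c\leq b^\ast$ for some $a,b\in S$. Hence
\begin{equation}\label{eqn:coherent}
	S\text{ is coherent}\iff\up{S}\text{ is a filter.}
\end{equation}
A complete selection lies in no larger selection, so by \eqref{eqn:coherent} {\it the vertices are exactly the complete filters}. In particular, $\half{S}=\half{\up{S}}$.

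\subsection{Composition of Selections}

\begin{defn}[Composition]\label{defn:composition}
For selections $A$ and $B$, let
\begin{equation*}
	A\circ B:=A\cup(B\minus A^\ast).
\end{equation*}
This is the selection that agrees with $A$ on the pairs which $A$ meets, and with $B$ on all other pairs.\defstop
\end{defn}

Composition is associative:
\begin{equation}\label{eqn:assoc}
	A\circ(B\circ C)=(A\circ B)\circ C.
\end{equation}
Indeed, on each pair, both sides agree with the first of $A,B,C$ that meets the pair, and both miss the pair if none does.

\begin{lemma}[Composition of Filters]\label{lemma:composition}
Let $A,B$ be filters and let $u$ be a vertex. Then:
\begin{enumerate}
	\item $A\circ B$ is a filter, and $A\circ u\in\half{A}$;
	\item every $v\in\half{A}$ satisfies
	\begin{equation}\label{eqn:between}
		\Delta(u,v)=\Delta(u,A\circ u)+\Delta(A\circ u,v).
	\end{equation}
\end{enumerate}
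\end{lemma}
\begin{proof}
(1) The set $A^\ast$ is downward closed, so $B\minus A^\ast$ is upward closed, and so is its union with $A$. The filter $A\circ u$ contains $A$, and it meets every pair because $u$ does.

(2) On each pair, $A\circ u$ agrees with $v$ if $A$ meets the pair, and with $u$ otherwise. So each pair contributes equally to the two sides.
\end{proof}

\subsection{Computing the Projection Maps}
Closest points are taken with respect to the path distance in $\dual{P}$, so we identify that distance first.

\begin{lemma}[Path Distance]\label{lemma:metric}
The graph $\dual{P}$ is connected, and its path distance is $\Delta$.
\end{lemma}
\begin{proof}
An edge changes one pair, so no path from $u$ to $v$ is shorter than $\Delta(u,v)$. If $u\neq v$, choose $a$ minimal in $u\minus v$, and consider the filter $A=\up{\{a^\ast\}}\subseteq v$. Passing from $u$ to $A\circ u$ reverses exactly those $b\in u$ with $b\leq a$. Such a $b$ is not in $v$, since $a\notin v$, so $b=a$ by minimality. Thus $A\circ u$ is a neighbour of $u$, and $\Delta(A\circ u,v)=\Delta(u,v)-1$ by \eqref{eqn:between}. Repeating this step gives a path of length $\Delta(u,v)$.
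\end{proof}

Equation \eqref{eqn:between} now gives at once:

\begin{cor}[Projection of a Point]\label{cor:point}
If $A$ is a filter, then each vertex $u$ has a unique closest point in $\half{A}$, namely $\proj{\half{A}}u=A\circ u$.\defstop
\end{cor}

\begin{thm}[Projection Formula]\label{thm:main}
Let $P$ be a finite weak poc set, and let $S,T\subseteq P$ be such that $L=\half{S}$ and $K=\half{T}$ are non-empty. Then
\begin{equation}\label{eqn:main}
\begin{aligned}
	\proj{K}L&=\half{(\up{S}\cup\up{T})\minus\down{T^\ast}}\\
		&=\half{T}\cap\half{\up{S}\minus(\up{T})^\ast}.
\end{aligned}
\end{equation}
\end{thm}
\begin{proof}
Each of $A=\up{T}$ and $B=\up{S}$ lies in a vertex, so both are filters. Both right-hand sides of \eqref{eqn:main} equal $\half{A\circ B}$, by the definition of composition. By corollary \ref{cor:point}, the claim is therefore
\begin{equation*}
	\{A\circ u: u\in\half{B}\}=\half{A\circ B}.
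\end{equation*}
If $u\supseteq B$, then $A\circ u\supseteq A\circ B$. Conversely, let $v$ be a vertex containing $A\circ B$. Then $u=B\circ v$ lies in $\half{B}$ by lemma \ref{lemma:composition}, and
\begin{equation}\label{eqn:key}
	A\circ u=A\circ(B\circ v)=(A\circ B)\circ v=v,
\end{equation}
since overwriting $v$ by a subset of itself changes nothing.
\end{proof}

\section{Control with Filters}\label{section:control}

\subsection{Projection by Propagation}
The agent stores $P$ as a directed graph whose reachability relation is $\leq$. It may be handed an incoherent target $T$, which \cite{GK15} replaces by its {\it coherent projection}
\begin{equation}\label{eqn:coh}
	\coh{T}:=\up{T}\minus(\up{T})^\ast.
\end{equation}
This set is a selection, and it is obtained by removing a downward closed set from an upward closed one. So it is a filter. If $T$ is coherent, then $\coh{T}=\up{T}$ by \eqref{eqn:coherent}.

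\begin{cor}[Projection to an Arbitrary Target]\label{cor:planning}
Let $S\subseteq P$ be coherent, let $T\subseteq P$ be arbitrary, and put $K=\half{\coh{T}}$. Then
\begin{equation*}
	\proj{K}\half{S}=\half{\coh{T}\circ\up{S}},
\end{equation*}
and $\coh{T}\circ\up{S}$ can be computed in time $O(|P|^2)$.
\end{cor}
\begin{proof}
Every filter lies in a vertex (lemma \ref{lemma:extension}), so theorem \ref{thm:main} applies to $S$ and $\coh{T}$. Two depth-first searches produce $\up{S}$ and $\up{T}$ in time $O(|P|^2)$, and the remaining set operations take linear time.
\end{proof}

\subsection{An Obstruction for Incoherent Targets}
The last corollary of \cite[Appendix B]{GK15}, which is used for the lemma ``Reasoning in Snapshots'', describes the same projection by the set
\begin{equation*}
	R(S,T):=(\up{S}\cup\up{T})\minus(\up{T})^\ast.
\end{equation*}
For upward closed $S$, this is also the output of Algorithm 1 of that paper. The two descriptions compare as follows.

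\begin{prop}\label{prop:compare}
Let $S$ be coherent, let $T$ be arbitrary, and put $J=\up{T}\cap(\up{T})^\ast$. Then
\begin{equation*}
	\coh{T}\circ\up{S}=R(S,T)\sqcup(\up{S}\cap J).
\end{equation*}
\end{prop}
\begin{proof}
We have $(\up{T})^\ast=\coh{T}^\ast\sqcup J$, and therefore
\begin{equation*}
	\up{S}\minus\coh{T}^\ast
	=\big(\up{S}\minus(\up{T})^\ast\big)\cup(\up{S}\cap J).
\end{equation*}
Take the union of both sides with $\coh{T}$, and note that $R(S,T)$ misses $J$.
\end{proof}

Thus $R(S,T)$ is correct whenever $T$ is coherent, since then $J=\varnothing$. It is also correct for $S=\varnothing$, the case used in \cite{GK15} to update the current state. In general it may discard too much.

\medskip
\subsubsection{Example: a path with three vertices}\label{example:counter}
Let $P=\{\zero,\zero^\ast,a,a^\ast,b,b^\ast\}$, where the only strict relations not involving $\zero$ or $\zero^\ast$ are $a<b$ and $b^\ast<a^\ast$. The vertices are
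\begin{equation*}
	\{\zero^\ast,a,b\},\quad
	\{\zero^\ast,a^\ast,b\},\quad
	\{\zero^\ast,a^\ast,b^\ast\}.
\end{equation*}
Let $S$ be the first of these, and let $T=\{a,b^\ast\}$. Then $\up{T}=P\minus\{\zero\}$ and $\coh{T}=\{\zero^\ast\}$. Hence $K=P^\circ$, and $\proj{K}\half{S}$ consists of the single vertex $S$. But $R(S,T)=\{\zero^\ast\}$, which describes all three vertices.

\section{Discussion}\label{section:discussion}

\subsection{Comparison with the Original Proof}
The argument in \cite{GK15} imports the median structure of $\dual{P}$, the description of its metric, the uniqueness of closest points, and the existence and characterization of gates between convex sets. It derives the projection of a point by induction along a geodesic. It then proves a lemma on supporting half-spaces and a lemma for the case $K\cap L\neq\varnothing$, and settles the disjoint case by two further median computations and an analysis of the half-spaces separating $K$ from $L$.

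That argument chooses the same preimage as ours, namely $u=\proj{L}v$. Most of its effort goes into checking that $u$ projects back to $v$. Here that check is the single line \eqref{eqn:key}.

\subsection{Comparison with the General Theory}
One can also reach \eqref{eqn:main} from \cite{Fioravanti} or \cite{CPTT}. One shows that $\dual{P}$ is a median graph, that projections exist and preserve medians, and hence that $\proj{K}L$ is convex. One then writes this set as an intersection of half-spaces, determines which half-spaces occur, and translates the answer back to $P$. In the present proof, the convexity of the image is a consequence and is never needed.

The results on faces in \cite{CKP1,CKP2} concern the case where $K$ and $L$ are cubes. A general $\half{B}$ does not contain every complete selection extending $B$, so the preimage must be shown to be a vertex. Lemma \ref{lemma:composition}(1) supplies this step.

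\section{Conclusion}
The filters of a finite weak poc set form a semigroup under composition, and this semigroup acts on the model space by closest point projections. The projection formula follows from the associativity of this action. For an incoherent target, the planner should first reduce the target to a filter, and only then overwrite the current state with it.

\appendices

\section{A Primer on Filters and Convexity}
The two facts below are classical \cite{Roller}. They show that theorem \ref{thm:main} covers all non-empty convex sets. Recall that a set of vertices is {\it convex} if it contains every shortest path between two of its members.

\begin{lemma}[Extension]\label{lemma:extension}
If $A$ is a filter and $a$ is minimal in $P\minus(A\cup A^\ast)$, then $A\cup\{a^\ast\}$ is a filter. Consequently, every filter is contained in a vertex.
\end{lemma}
\begin{proof}
The enlarged set is a selection. If $a^\ast<c$, then $c^\ast<a$, so $c^\ast\in A\cup A^\ast$ by minimality. Since $c^\ast\in A$ would force $a\in A$, we get $c\in A$. For the last assertion, repeat until the filter is complete.
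\end{proof}

\begin{prop}[Convex Sets]
The non-empty convex subsets of $\dual{P}$ are exactly the sets $\half{A}$ with $A$ a filter.
\end{prop}
\begin{proof}
By lemma \ref{lemma:metric}, a shortest path changes only those pairs on which its endpoints differ. So $\half{A}$ is convex, and it is non-empty by lemma \ref{lemma:extension}.

Conversely, let $K$ be non-empty and convex. The intersection $A$ of its members is a filter, and $K\subseteq\half{A}$. Given $v\in\half{A}$, take $u\in K$ closest to $v$, and suppose there is $a\in u\minus v$. Then $a\notin A$, so some $w\in K$ contains $a^\ast$. By \eqref{eqn:between}, the vertex $u'=(\up{\{a^\ast\}})\circ u\neq u$ lies on a shortest path from $u$ to $w$, and also on one from $u$ to $v$. So $u'$ belongs to $K$ and is closer to $v$ than $u$ is, a contradiction. Hence $v=u\in K$.
\end{proof}

\section{Proofs of Supporting Results}
Three other structural facts used in \cite{GK15} have equally short direct proofs. We record them for convenience and claim no novelty for them.

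\subsection{Universality}
A {\it realization} of $P$ in a non-empty set $X$ is an order-preserving map $\rho$ from $P$ to the subsets of $X$, with $\rho(\zero)=\varnothing$ and $\rho(a^\ast)=X\minus\rho(a)$. A point $x\in X$ {\it witnesses} the selection $\{a: x\in\rho(a)\}$.

\begin{prop}
A selection is witnessed in some realization of $P$ if and only if it belongs to $P^\circ$.
\end{prop}
\begin{proof}
A witnessed selection is complete and upward closed. Conversely, $\rho(a)=\half{\{a\}}$ is a realization in $X=P^\circ$ in which each vertex witnesses itself.
\end{proof}

\subsection{Contractibility}
View the complete selections as the corners of a unit cube with one coordinate for each pair. The complex $\cube{P}$ is the union of those faces whose corners all lie in $P^\circ$.

\begin{prop}
$\cube{P}$ is contractible.
\end{prop}
\begin{proof}
For a filter $A$, let $M_A$ be the union of the faces whose corners all lie in $\half{A}$. If $A$ is not complete, take $A'=A\cup\{a^\ast\}$ as in lemma \ref{lemma:extension}, and slide the coordinate of the pair $\{a,a^\ast\}$ linearly to its $a^\ast$ end. A face $F$ of $M_A$ moves within the face whose corners are the vertices $u$ and $A'\circ u$, for $u$ a corner of $F$. These lie in $\half{A}$ by lemma \ref{lemma:composition}. So the slide is a deformation retraction of $M_A$ onto $M_{A'}$. Starting from $M_\varnothing=\cube{P}$ and repeating, we reach a single vertex.
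\end{proof}

\subsection{Acyclicity}
A snapshot in \cite{GK15} carries symmetric real weights $w_{ab}$, defined for sensors $a,b$ with $b\notin\{a,a^\ast\}$. The Acyclicity Lemma of that paper needs only one of the constraints imposed there.

\begin{prop}
Suppose that, for each $a$, the sum $w_a:=w_{ab}+w_{ab^\ast}$ does not depend on $b$. Then a directed graph whose edges $a\to b$ all satisfy $w_{a^\ast b}>w_{ab^\ast}$ has no directed cycle.
\end{prop}
\begin{proof}
Since $w_b-w_a=w_{a^\ast b}-w_{ab^\ast}$, the function $a\mapsto w_a$ increases strictly along every edge.
\end{proof}

\end{document}
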